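\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title[Three-agent envy-free allocation via cyclic ratios]{Three-agent envy-free allocation via cyclic ratios: a short proof of the assignment-score theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Calvo, Merch\'an, de Pereda and Rodrigo study the division of a unit budget among three alternatives that are assigned to three agents, whose preferences are given by multiplicatively consistent reciprocal matrices. They prove that an assignment admits a strictly envy-free allocation if and only if it is the unique optimizer of a product score, and that these allocations then form a convex preference region whose closure avoids the boundary of the simplex. We give a short, self-contained proof of this theorem, for benefits and costs at once. Envy-freeness confines each of the three cyclic ratios of an allocation to its own interval, and the only relation among the ratios is that their product is one. A single application of the intermediate value theorem therefore replaces the elimination of variables and the shortest-path constructions of earlier proofs. The argument is specific to three agents, which is the setting of the theorem.
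\end{abstract}

\maketitle

\section{Introduction}

When three alternatives are handed to three agents, envy can be removed by adjusting the amount of money attached to each alternative. If the total is fixed, the possible allocations form the simplex
\[
T=\{(x_1,x_2,x_3)\in\R^3_{\ge0}:x_1+x_2+x_3=1\}.
\]
The amounts may be bonuses attached to jobs (the \emph{incentive model}) or rents attached to rooms (the \emph{disincentive model}). For rents, Su~\cite{Su} obtained an envy-free outcome from Sperner's lemma under mild conditions on the preferences.

Calvo, Merch\'an, de Pereda and Rodrigo~\cite{CMPR} assume more and obtain an exact answer. In their model, agent $i$ has a multiplicatively consistent reciprocal matrix with positive priority vector $w^i$, and judges alternative $r$ by the quotient $x_r/w^i_r$. Each assignment $\pi$ receives the score $\Phi(\pi)=\prod_i w^i_{\pi(i)}$. For three agents of this kind, we prove the following statements.

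\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item An assignment admits a strictly envy-free allocation exactly when it is the unique minimizer of $\Phi$ (incentive model) or the unique maximizer (disincentive model). These allocations then form one convex preference region with closure inside $\operatorname{int}(T)$ (Theorem~\ref{thm:main}). This is the main theorem of~\cite{CMPR} in full.
\item An assignment admits a weakly envy-free allocation exactly when it is optimal. If the optimum is tied, the pattern of ties decides whether these allocations form a segment or a point (Proposition~\ref{prop:weak}). This is a by-product and is not used for (i).
\end{enumerate}

The contribution is the proof of (i). The six no-envy conditions fall into three pairs, and these place the ratios $x_1/x_2$, $x_2/x_3$, $x_3/x_1$ in three intervals. To find an allocation, we move three numbers together from the lower ends of the intervals to the upper ends and stop when their product is one. The five conditions under which this can be done are the comparisons of $\pi$ with its five rivals. Nothing is assumed beyond the intermediate value theorem.

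Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} fixes the notation. The whole proof is in Section~\ref{sec:main}. Ties are treated in Section~\ref{sec:degenerate}. Section~\ref{sec:comparison} sets the proof beside the earlier ones and gives an example, and Section~\ref{sec:concl} concludes.

\section{Related literature}\label{sec:lit}

\subsection{Optimal assignments, envy graphs, and max algebra}
The link between optimal assignments and supporting prices goes back to Koopmans and Beckmann~\cite{KB} and Shapley and Shubik~\cite{SS}, who use linear programming duality. Aragones~\cite{Aragones} and Halpern and Shah~\cite{HS} construct envy-free payments from extremal paths in a weighted graph. Taking logarithms brings the present model into that setting, as is noted in~\cite[Section~7]{CMPR}.

The strict version belongs to max algebra, where Butkovi\v{c} and Hevery~\cite{BH} characterized strongly regular matrices by the uniqueness of the optimal permutation. Sergeev, Schneider and Butkovi\v{c}~\cite[Section~3]{SSB} obtain strict inequalities by combining all columns of the matrix of optimal path weights. Johnson and Kambites~\cite[Section~5]{JK} use a perturbation of the matrix, and a recent account based on shortest paths appears in Gastaldi et al.~\cite[Section~5]{GJST}. The equivalence in (i) is thus, after a change of variables, the $3\times3$ case of a result known in every dimension. The segment-or-point alternative in (ii) is likewise a case of the dimension formula for tropical cells; see~\cite[Corollary~38]{JL}. None of these results is used below.

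\subsection{Ratio coordinates and interval comparisons}
The closest argument is that of~\cite[Section~4]{CMPR}. From it we take the idea of working with ratios, and the observation that five feasibility inequalities correspond to three transpositions and two $3$-cycles. Cyclic differences of coordinates, the additive form of our ratios, are used by Ansola and de la Puente~\cite[Theorem~2]{AP} to describe transversal tropical triangles.

Sets of vectors whose ratios lie in prescribed intervals were studied by Arbel~\cite{Arbel}. Proposition~\ref{prop:exist} is a strict form of the consistency test for an interval comparison matrix of order three; Hlad\'ik and \v{C}ern\'y~\cite{HC} discuss such tests and the special role of this order. We claim no novelty for that elementary fact. Our point is that the entire theorem can be read from it once the no-envy conditions are suitably paired.

\section{Model formulation}\label{sec:model}

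\subsection{Reciprocal matrices and preferences}
The model is that of~\cite{CMPR}, with the alternatives $A,B,C$ renamed $1,2,3$. The agents are also numbered $1,2,3$, and all indices are read modulo $3$. Multiplicative consistency of the positive reciprocal matrix $(\lambda^i_{rs})$ of agent $i$ means that $\lambda^i_{rs}=w^i_r/w^i_s$ for some $w^i\in\R^3_{>0}$. At $x\in T$, agent $i$ \emph{strictly prefers} $r$ to $s$ if
\begin{equation}\label{eq:pref}
\frac{x_r}{w^i_r}>\frac{x_s}{w^i_s}\quad\text{(incentive model)},\qquad
\frac{x_r}{w^i_r}<\frac{x_s}{w^i_s}\quad\text{(disincentive model)}.
\end{equation}
The superscripts $+$ and $-$ refer to these two models, in this order.

\subsection{Solution components and assignment scores}
If every agent has a strict favourite at $x$, the list of the three favourites is the \emph{preference profile} at $x$. The connected components of the set of points with a given profile are called \emph{preference regions}. An \emph{assignment} is a bijection $\pi$ from agents to alternatives.

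\begin{definition}\label{def:S}
The \emph{solution component} $\Sp^\pm_\pi$ consists of all $x\in T$ at which each agent $i$ strictly prefers $\pi(i)$ to both other alternatives. Allowing equality in~\eqref{eq:pref} defines the \emph{extended component} $\Ex^\pm_\pi$. The \emph{strict solution region} is $\Sp^\pm=\bigcup_\pi\Sp^\pm_\pi$.
\end{definition}

\begin{definition}
The \emph{assignment score} of $\pi$ is $\Phi(\pi)=w^1_{\pi(1)}w^2_{\pi(2)}w^3_{\pi(3)}$.
\end{definition}

\section{Characterization of the solution region by cyclic ratios}\label{sec:main}

\subsection{Existence of a strictly envy-free allocation}
Fix an assignment $\pi$, and renumber the agents so that agent $r$ receives alternative $r$. Of the six conditions defining $\Sp^\pm_\pi$, exactly two compare the alternatives $r$ and $r+1$: one for agent $r$ and one for agent $r+1$. The thresholds of these two agents are
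\[
\alpha_r=\frac{w^r_r}{w^r_{r+1}},\qquad \beta_r=\frac{w^{r+1}_r}{w^{r+1}_{r+1}}.
\]
By~\eqref{eq:pref}, the two conditions read $\alpha_rx_{r+1}<x_r<\beta_rx_{r+1}$ in the incentive model, and both are reversed in the disincentive model. Put $(\ell,u)=(\alpha,\beta)$ in the first case and $(\ell,u)=(\beta,\alpha)$ in the second. Then
\begin{equation}\label{eq:box}
\Sp^\pm_\pi=\{x\in T:\ \ell_r\,x_{r+1}<x_r<u_r\,x_{r+1}\ \text{ for } r=1,2,3\}.
\end{equation}

\begin{proposition}\label{prop:exist}
The set~\eqref{eq:box} is nonempty if and only if
\begin{equation}\label{eq:five}
\ell_r<u_r\quad(r=1,2,3)\qquad\text{and}\qquad \ell_1\ell_2\ell_3<1<u_1u_2u_3.
\end{equation}
\end{proposition}

\begin{proof}
A point of~\eqref{eq:box} has positive coordinates, since $u_rx_{r+1}>x_r\ge0$. Its ratios $t_r=x_r/x_{r+1}$ satisfy $\ell_r<t_r<u_r$ and $t_1t_2t_3=1$, which gives~\eqref{eq:five}.

Now assume~\eqref{eq:five} and let $t=(1-\theta)\ell+\theta u$. The product $t_1t_2t_3$ is below $1$ at $\theta=0$ and above $1$ at $\theta=1$, so it equals $1$ for some $\theta\in(0,1)$. For this $\theta$, the point $x\in T$ proportional to $(t_1t_2,\,t_2,\,1)$ satisfies $x_r/x_{r+1}=t_r\in(\ell_r,u_r)$ for $r=1,2,3$.
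\end{proof}

\subsection{Assignment scores, uniqueness, and interiority}
It remains to recognize~\eqref{eq:five} as a statement about $\Phi$.

\begin{theorem}[{\cite[Theorem~4.5]{CMPR}}]\label{thm:main}
Let three agents have multiplicatively consistent reciprocal matrices over three alternatives, and let $\pi$ be an assignment. Then $\Sp^+_\pi$ is nonempty if and only if $\pi$ is the unique minimizer of $\Phi$, and $\Sp^-_\pi$ is nonempty if and only if $\pi$ is the unique maximizer. In each model, $\Sp^\pm$ is empty or is a single convex preference region with closure in $\operatorname{int}(T)$.
\end{theorem}

\begin{proof}
The five assignments $\sigma\ne\pi$ are the three exchanges $r\leftrightarrow r+1$ and the two rotations $r\mapsto r+1$ and $r+1\mapsto r$. Their quotients $\Phi(\sigma)/\Phi(\pi)$ are, respectively,
\begin{equation}\label{eq:quot}
\frac{\beta_r}{\alpha_r}\quad(r=1,2,3),\qquad \frac{1}{\alpha_1\alpha_2\alpha_3},\qquad \beta_1\beta_2\beta_3.
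\end{equation}
Condition~\eqref{eq:five} says that all five are greater than $1$ when $(\ell,u)=(\alpha,\beta)$, and that all five are less than $1$ when $(\ell,u)=(\beta,\alpha)$. Proposition~\ref{prop:exist} thus gives both equivalences. In particular, each model has at most one nonempty component.

That component is convex by~\eqref{eq:box}. It is the set of all points with profile $\pi$, so, being connected, it is a preference region. A point of its closure satisfies $0\le x_r\le u_rx_{r+1}$ for every $r$. If one coordinate were zero, all three would be zero, which is impossible in $T$.
\end{proof}

\begin{remark}
The proof is complete at this point. We add, following~\cite[Proposition~4.3]{CMPR}, that no other preference region has its closure in $\operatorname{int}(T)$. Take a point whose profile omits an alternative $s$. Multiply $x_s$ (incentive model) or the other two coordinates (disincentive model) by $c\in(0,1]$, and rescale to unit sum. The profile does not change, and the point tends to $\partial T$ as $c\to0$.
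\end{remark}

\section{Degenerate configurations}\label{sec:degenerate}

The same three intervals describe what happens when scores are tied. We keep the hypotheses of Theorem~\ref{thm:main}, and call an assignment \emph{optimal} if it minimizes $\Phi$ in the incentive model or maximizes $\Phi$ in the disincentive model.

\begin{proposition}\label{prop:weak}
The set $\Ex^\pm_\pi$ is nonempty if and only if $\pi$ is optimal. Suppose that $\pi$ and at least one other assignment are optimal.
\begin{enumerate}[label=(\roman*)]
\item If there is exactly one other optimal assignment and it differs from $\pi$ by an exchange, then $\Ex^\pm_\pi$ is a segment of positive length.
\item Otherwise $\Ex^\pm_\pi$ is a single point.
\end{enumerate}
\end{proposition}

\begin{proof}
The set $\Ex^\pm_\pi$ is given by~\eqref{eq:box} with weak inequalities. Its points have positive coordinates, by the last step in the proof of Theorem~\ref{thm:main}. They therefore correspond bijectively to the triples $t$ with $\ell_r\le t_r\le u_r$ and $t_1t_2t_3=1$. The proof of Proposition~\ref{prop:exist}, with $\theta\in[0,1]$, shows that such a triple exists exactly when~\eqref{eq:five} holds with weak inequalities. By~\eqref{eq:quot}, this means that $\pi$ is optimal.

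If a rotation ties with $\pi$, then $\ell_1\ell_2\ell_3=1$ or $u_1u_2u_3=1$, which forces $t=\ell$ or $t=u$. If two exchanges tie with $\pi$, then two of the intervals are points, and $t_1t_2t_3=1$ determines the third ratio. This proves (ii).

In case (i), $\ell_r=u_r$ for one index $r$, and the other four inequalities in~\eqref{eq:five} are strict. Hence $\Ex^\pm_\pi$ is a compact convex subset of the line $x_r=\ell_rx_{r+1}$ in the plane of $T$. The triple constructed above has $0<\theta<1$, so its other two entries are interior to their intervals. Multiplying them by $c$ and $1/c$, with $c$ close to $1$, gives further points of $\Ex^\pm_\pi$.
\end{proof}

\section{Comparison with earlier proofs and a worked example}\label{sec:comparison}

The substantial step in Theorem~\ref{thm:main} is to produce an allocation from the unique optimality of $\pi$, so we compare the proofs on that step.

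\subsection{Elimination of variables}
The proof in~\cite{CMPR} uses the coordinates $x_2/x_1$ and $x_3/x_1$. Two of the six conditions then involve both unknowns, and the second unknown is bounded by a maximum and a minimum that depend on the first. The unknowns are chosen in turn, each choice requiring four comparisons between lower and upper bounds, and this is done for each model. Keeping a third, redundant ratio removes all of this work: every condition in~\eqref{eq:box} bounds a single ratio by a constant, and all six hold automatically along the open segment from $\ell$ to $u$.

\subsection{Shortest paths}
The shortest earlier argument known to us is the path construction of Section~\ref{sec:lit}. In the incentive model, one gives the arc $r\to s$ the length $c_{rs}=\log(w^r_s/w^r_r)$ and seeks numbers $p_r=\log x_r$ with $p_s-p_r<c_{rs}$ for $r\neq s$. Unique optimality makes all simple cycles positive; this is the counterpart of~\eqref{eq:quot}. Three further steps are then needed. One shows that shortest walks exist, by deleting cycles. One checks that distances from a fixed vertex satisfy the weak inequalities. Finally, since distances give equality along shortest paths, one obtains strictness by perturbing the lengths or by averaging over all starting vertices.

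The second paragraph of the proof of Proposition~\ref{prop:exist} replaces these three steps. It needs no graph and no auxiliary minimization, and strictness follows from $0<\theta<1$. The path construction has the advantage of working for any number of agents.

\subsection{Worked example}
\begin{example}[Incentive model]
Take the data of~\cite[Example~6.6]{CMPR}, with the agents renumbered so that $w^1=(2,1,1)$, $w^2=(5/6,1/3,1)$ and $w^3=(5,2,1)$. For the identity assignment,
\[
\ell=(2,\,1/3,\,1/5),\qquad u=(5/2,\,2,\,1/2).
\]
The three intervals are nonempty and the two products are $2/15$ and $5/2$, so~\eqref{eq:five} holds. The equation $t_1t_2t_3=1$ becomes $(4+\theta)(1+5\theta)(2+3\theta)=60$. Its root $\theta\approx0.534$ gives the strictly envy-free allocation $x\approx(0.555,\,0.245,\,0.200)$.
\end{example}

\subsection{Summary of the comparison}
Table~\ref{tab:comparison} lists the ingredients of the three constructions.

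\begin{table}[ht]
\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{2.2cm}>{\raggedright\arraybackslash}p{4cm}>{\raggedright\arraybackslash}p{4cm}>{\raggedright\arraybackslash}p{3.8cm}}
\toprule
 & Elimination & Shortest paths & Cyclic ratios\\
\midrule
Auxiliary objects & Nested maxima and minima & Weighted digraph, walks, distances & One line segment\\
Existence & Two successive choices, four comparisons each & Cycle deletion and triangle inequality & Intermediate value theorem, once\\
Strictness & Checked in each comparison & Perturbation or averaging & Automatic\\
Agents & Three & Any number & Three\\
\bottomrule
\end{tabular}
\medskip
\caption{Three ways to construct a strictly envy-free allocation for a uniquely optimal assignment.}
\label{tab:comparison}
\end{table}

\section{Conclusions and future lines}\label{sec:concl}

For three agents with consistent reciprocal matrices, a strictly envy-free allocation amounts to a triple of numbers with product one, taken from three open intervals. The exchanges of two alternatives test whether the intervals are nonempty, and the two rotations test whether the product can reach one. The score criterion, uniqueness, convexity and interiority all follow from this description.

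The proof relies on the fact that any two of three alternatives are neighbours in a cyclic order. With four alternatives there are six ratios subject to three independent relations, and one parameter is no longer enough in general. Within the three-agent setting, Proposition~\ref{prop:exist} uses only the positivity of the six thresholds, while consistency enters through~\eqref{eq:quot}. The proposition may therefore be a starting point for the study of inconsistent matrices proposed in~\cite{CMPR}.

\end{document}
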